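# Dynamic clustering of evolving networks: an O(k log³ k)-competitive randomized online algorithm

Claude

*Autonomous unpublished manuscript*

In the dynamic $k$-clustering problem of Fernandes, Oshiro and Schabanel, $n$ moving points must be divided into at most $k$ clusters at every time step. One pays the diameters of the clusters, plus a fixed cost whenever a point changes cluster. The problem was posed with the whole evolution known in advance. We show that this knowledge improves the cost by at most a factor depending on $k$ alone, apart from an additive start-up cost. We give a randomized online algorithm that works in every metric space, takes polynomial time per step, never uses more than $k$ clusters, and has competitive ratio $O(k\log^3k)$. The guarantee holds against an adaptive online adversary, against which no ratio below $k$ is possible, even on the line. We deduce that a deterministic $O(k^2\log^6k)$-competitive algorithm exists, and we obtain a randomized polynomial-time $O(k\log^3k)$-approximation for the offline problem.

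## 1 Introduction

A partition of an evolving network is informative when its groups are both tight and lasting. Fernandes, Oshiro and Schabanel [10] expressed these two requirements in the dynamic $k$-clustering problem. Its objective adds the *span* of the clusters (the sum of their diameters over time) to a multiple of their *instability* (the number of times a point changes cluster). They showed that optimizing each snapshot separately can lose a factor $\Omega(n)$. They also gave an exact algorithm for the line, polynomial when $k$ and the time horizon $T$ are constants.

They set online methods aside as too pessimistic, since recorded data allow future changes to be anticipated. We ask how much anticipation is worth. One might expect the answer to grow with $n$. An online algorithm cannot tell whether a crowd that leaves its cluster will return, and crowds of very different sizes compete for the same $k$ clusters.

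Later work treats related objectives. Facility location in evolving metrics has offline approximations for the sum of distances [9, 2] and for the sum of radii [4]. For the sum of distances it also has an online algorithm whose ratio is logarithmic in the numbers of clients and facilities [11]. These models put no limit on the number of clusters. Buchbinder, Levin and Yang [5] compete with the optimal number of center changes, using extra centers and losing factors that depend on the metric. Chakraborty et al. [6] count label changes when a label is the name of a center, and suggest studying labels in $\{1,\dots,k\}$.

The closest result is that of Coester, Huang and Mitzenmacher [7]. They obtain ratio $O(k)$ against adaptive online adversaries for norms of the point-to-center distances, and deterministically for the sum of radii on the line. They charge the distance travelled by the centers and reassign points for free. In the model of [10], clusters travel for free and every reassignment is charged. To our knowledge, no competitive ratio depending on $k$ alone was known for this model.

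**Our results.** We give a randomized $O(k\log^3k)$-competitive algorithm for arbitrary metrics, with no extra clusters (Theorem 3). Against adaptive online adversaries, this is optimal up to a factor $O(\log^3k)$ (Fact 1). The deterministic and offline consequences are Corollaries 11 and 12.

## 2 Online dynamic $k$-clustering problem

### 2.1 Definition

Let $2\le k\le n$ and $c>0$. Logarithms are in base 2. At each time $t$ we are given a pseudometric $d_t$ on $[n]$. Points $p_i^t$ moving in a metric space correspond to $d_t(i,j)=d(p_i^t,p_j^t)$.

A *$k$-clustering* is a sequence $(C_1,\dots,C_k)$ of disjoint, possibly empty, sets with union $[n]$. Its *span* at time $t$ is $\sum_l\operatorname{diam}_t(C_l)$. The *cost* of a sequence of $k$-clusterings is the sum of their spans, plus $c$ for each pair $(j,t)$ such that the index of the cluster of $j$ differs at times $t$ and $t+1$.

An *online* algorithm chooses its clustering for time $t$ knowing only $d_1,\dots,d_t$. An *adaptive online adversary* [3] chooses $d_t$ and its own $k$-clustering $O^t$, knowing everything the algorithm did before time $t$. It stops after a number of steps that is bounded in advance. The algorithm is *$\alpha$-competitive* if, against every such adversary,
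$$\mathbb E[\mathrm{ALG}]\le\alpha\,\mathbb E[\mathrm{ADV}]+\beta,$$
where ALG and ADV are the two costs and $\beta$ depends only on $n,k,c$. The adversary may fix the input and follow an optimal solution, so the guarantee also holds with the offline optimum OPT in place of ADV.

### 2.2 Example

Consider a group of $k+1$ people, one of whom steps aside at each time. The classical lower bound argument for paging (see [13]) applies to this situation.

**Fact 1** *Against an adaptive online adversary, no algorithm has competitive ratio below $k$, even for $k+1$ points on the line. The same bound holds for deterministic algorithms against the offline optimum.*

*Proof.* Name the points $0,\dots,k$. At each time, one point $i\ne0$ is placed at position $c$ and the others at position $0$. For $t\ge2$, choose $i$ among the points that shared their cluster with another point at time $t-1$. The algorithm either changes its clustering or has span at least $c$, so it pays at least $c(T-1)$ in total.

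The fixed clustering made of $\{0,i\}$ and $k-1$ singletons pays $c$ exactly when $i$ is chosen. These $k$ clusterings cost $cT$ together, so one of them has expected cost at most $cT/k$. The adversary follows that one, and we let $T$ grow. For a deterministic algorithm, the input can be computed in advance. ∎

## 3 An online algorithm for arbitrary metrics

The algorithm remembers which points have stayed together, over periods of geometrically increasing lengths, and reads its clustering from this memory. A *cut* records that some points have separated. A *tick* ages the memory, and is performed only when the memory no longer fits into $k$ clusters.

### 3.1 Records

A *state* is an infinite list of *records*, ordered from young to old. A record $r$ has a *weight* $w(r)$, which is a power of two, and a partition of $[n]$ into *classes*. Each partition refines those of the younger records. Initially there are two records of each weight $1,2,4,\dots$, all with the single class $[n]$.

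The $\tau$-th **tick** has two parts.

1. Insert a youngest record, of weight 1, with the single class $[n]$.
2. Let $w$ be the largest power of two dividing $\tau$. Toss a fair coin to delete one of the two oldest records of weight $w$, and give weight $2w$ to the other.

The second part is a *toss of weight $w$*, and the state just before it is a *pre-toss state*. The schedule is similar to that of exponential histograms [8]. Discarding at random and doubling the weight of what remains is a device from quantile summaries [1].

Weight 1 receives a record at every tick, and a weight $w\ge2$ receives one when $\tau\equiv w/2\pmod w$. Weight $w$ loses two records when $\tau\equiv w\pmod{2w}$. This gives the following properties.

- **(R1)** There are always one to three records of each weight, and weights do not decrease with age. Hence consecutive weights differ by a factor of at most 2, and the total weight $W(r)$ of $r$ and all younger records is at most $6w(r)-3$.
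- **(R2)** A record has weight $w$ in at most $3w$ pre-toss states.
- **(R3)** At a toss of weight $w$, there are three records $r_1,r_2,r_3$ of weight $w$, from young to old, followed by a record $r_4$ of weight $2w$. These four are consecutive, with these weights, in the last $\lceil w/2\rceil$ pre-toss states, including the current one.

### 3.2 From records to clusters

A class $v$ of a record of weight $w$ is a *node*, of weight $w(v)=w$, if $|v|\ge w/k$. Equal sets in different records are different nodes. A node is *large* if $|v|\ge w$ and *small* otherwise. Let $m(v)$ be the largest power of two not exceeding $\min\{|v|,w\}$.

The class containing $v$ in the preceding record is also a node, called the *parent* of $v$. The nodes thus form a forest whose roots are the classes of the youngest record. The parent of a large node is large. Each node has a permanent name, and ties are broken by a fixed order on names.

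Sort the children of a node $v$ by increasing $m$, and let $w'$ be their weight. The children in the longest prefix whose $m$-values sum to less than $w'$ are *folded*. The others are *open*. Large children are always open. The *bag* of $v$ consists of the points of $v$ that lie in no open child.

We define recursively the *rank* of $v$ and a *local clustering* of $v$, with one distinguished *main* cluster.

- If $v$ has no open child, its rank is 0 and its only cluster is $v$.
- Otherwise, its *favorite* child is the open child of largest rank. The rank of $v$ is that rank, plus one if at least two open children attain it. The clusters of $v$ are those of its open children, with the bag of $v$ added to the main cluster of the favorite. This enlarged cluster is the main cluster of $v$.

The rank is the usual Strahler number, and a node of rank $h$ has at least $2^h$ clusters.

The *clustering of the state* is the union of the local clusterings of the roots. A node is *active* if it can be reached from a root through open children. The bags of the active nodes partition $[n]$. The *level* of a point is the rank of the active node whose bag contains it.

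Each cluster is the union of the bags along a path of favorite children. The first node of this path is the *top* of the cluster. A top contains its cluster, and it is either a root or an open child of rank strictly smaller than that of its parent.

A state is **valid** if it has at most $k$ clusters and, in every record $r$, fewer than $w(r)$ points lie outside the $k$ largest classes. In a valid state, active nodes have rank at most $\log k$. Therefore *every point lies in at most $1+\log k$ tops*.

**Lemma 2** *Suppose that at most $k$ points are marked and that, in every record $r$, the classes without a mark contain fewer than $w(r)$ points in total. Then the state is valid.*

*Proof.* The condition on the largest classes is immediate. A node without a mark has all its children folded, so it has one cluster.

We show by induction that a node with $a\ge1$ marks has at most $a$ clusters. This is clear if it has no open child. In general, the $m$-values of its unmarked children sum to less than their weight, so it has at least as many folded children as unmarked children. Hence its open unmarked children, which give one cluster each, are no more numerous than its folded marked children, which give none. The induction hypothesis for the open marked children completes the count.

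Finally, every root has a mark, since the youngest record has weight 1. ∎

In particular, the initial state is valid.

### 3.3 The algorithm

A set $B$ *separates* a set $X$ if $X\cap B$ and $X\setminus B$ are both nonempty. Let $X$ be a top separated by $B$. The **cut** $(X,B)$ acts on the record of $X$ and on all older records. It replaces each class $Y\subseteq X$ by its *pieces* $Y\cap B$ and $Y\setminus B$, omitting an empty piece.

A node *splits* if both its pieces are nodes, and *dies* if neither is. Otherwise it *survives*, and the piece that is a node keeps its name. Nodes untouched by the cut also survive. If some node splits, then so does $X$. Let $s$ be the total weight of the nodes that split. The *price* of the cut is
$$\pi=\begin{cases}s&\text{if }s>0,\\ \min\{|X\cap B|,|X\setminus B|\}&\text{if }s=0.\end{cases}$$

At time $t$, starting from the current valid state, the algorithm repeats the following steps.

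1. For each cluster $C$ of positive diameter, choose an endpoint $p$ of a diameter of $C$. Consider the balls $B=\{j\in[n]:d_t(p,j)\le\theta\}$ for $0\le\theta<\operatorname{diam}_t(C)$. For each distinct ball, offer the cut $(\operatorname{top}(C),B)$ at *rate* $\delta/\pi$, where $\delta$ is the length of the interval of radii giving $B$.
2. Offer also the option *stop*, at rate 1. Draw one offer with probability proportional to its rate.
3. If *stop* is drawn, output the clustering of the state and end time $t$.
4. Otherwise perform the cut, and then tick as long as the state is invalid.
5. If at least $n$ ticks have occurred during time $t$, output the farthest-first $k$-clustering [12] and end time $t$. The state is kept.

The output clusters are indexed so as to minimize the number of changes from the previous output, which is a bipartite matching problem.

Rates inversely proportional to prices go back to the Harmonic algorithm [13]. A similar conversion of a clustering cost into random requests is used in [7].

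**Theorem 3** *For arbitrary pseudometrics $d_t$, the algorithm outputs a $k$-clustering at each time, using a number of arithmetic operations and random draws polynomial in $n$. Against every adaptive online adversary,*
$$\mathbb E[\mathrm{ALG}]\le O(k\log^3k)\,\big(\mathbb E[\mathrm{ADV}]+cn\big).$$

## 4 Analysis of the algorithm

Scale the distances so that $c=1$. We let the adversary start with all points in its first cluster, which adds at most $n$ changes. Let $S$ be its total span and $M$ its number of changes, and put $A=\mathbb E[\mathrm{ADV}]+n$. Then $\mathbb E[S+M]\le A$.

We write $O_1,\dots,O_k$ for the current clusters of the adversary. They are fixed before the algorithm makes any random choice at time $t$. Let $N$ be the total number of ticks. The number of operations per time step is bounded (see Section 4.4), so conditional expectations may be summed over the run.

### 4.1 The number of ticks

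For a cut $(X,B)$, let $g$ be the number of clusters $O_l$ separated by $B$. For the analysis only, we maintain points $z_1,\dots,z_k$, chosen as functions of the past. Let $f$ be the number of indices $l$ such that $B$ separates $O_l$ and $z_l\in X$. In the next lemma, sums range over the cuts performed.

**Lemma 4** *The expected total span of the outputs of step 3 is $\mathbb E\sum\pi$. Moreover,*
$$\mathbb E\sum\pi g\le k\,\mathbb E S\qquad\text{and}\qquad \mathbb E\sum\pi f\le(1+\log k)\,\mathbb E S.$$

*Proof.* Condition on the past of a draw, and let $Z$ be the sum of the rates. The option *stop* has probability $1/Z$. The expected price of the draw is $\sum\delta/Z$, and $\sum\delta$ is the span of the current clustering. This proves the first statement.

By the triangle inequality, the radii for which a ball around a given point separates $O_l$ form an interval of length at most $\operatorname{diam}_t(O_l)$. There are at most $k$ tops, and at most $1+\log k$ of them contain $z_l$. The expectations of $\pi g$ and $\pi f$ in this draw are therefore at most $k/Z$ and $(1+\log k)/Z$ times the span of $O^t$. Given the past at the start of time $t$, the expected sum of $1/Z$ over the draws of that time is the probability that *stop* is drawn, which is at most 1. ∎

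**Lemma 5** *At most $6n$ ticks follow any one cut, and $\mathbb E N=O(\log k)\,A$.*

*Proof.* For a record $r$, let $u(r)$ be the number of points $j$ that are not in the same class as $z_l$, where $O_l$ is the cluster containing $j$. The function $u$ does not decrease along the list. Put
$$\Phi=\max\Big\{0,\ \max_r\big(6u(r)-W(r)\big)\Big\}.$$
Initially $\Phi=0$, and always $0\le\Phi\le6n$. A change made by the adversary increases $\Phi$ by at most 6.

*Ticks.* A tick starts from an invalid state. By Lemma 2, applied with marks $z_1,\dots,z_k$, some record has $u(r)\ge w(r)$. Thus $\Phi\ge3$ by (R1). The tick increases $W$ by one for each old record not involved in the toss. The record kept by the toss gets the former value of $W(r_3)$ plus one, and its value of $u$ is at most $u(r_3)$. The new record has $u=0$. So each tick decreases $\Phi$ by at least 1, which proves the first statement.

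*Cuts.* Consider a cut $(X,B)$. Let $r^\circ$ be the youngest record of weight greater than $\pi$. By (R1), $w(r^\circ)\le2\pi$ and $W(r^\circ)\le12\pi$.

If $z_l\notin X$, we leave it in place, and its classes do not change. If $z_l\in X$, we choose a side $\sigma\in\{X\cap B,X\setminus B\}$ as explained below. We then move $z_l$ to a point of $\sigma$ lying in every former class of $z_l$ that meets $\sigma$. Such a point exists because these classes are nested. In records younger than that of $X$, the class of $z_l$ is unchanged. In any other record, if the former class of $z_l$ was $Y$, only the points of $Y\setminus\sigma$ cease to share a class with $z_l$.

If $B$ does not separate $O_l$, choose $\sigma$ so that $X\setminus\sigma$ misses $O_l$. The contribution of $O_l$ to $u$ then increases in no record.

If $B$ separates $O_l$, let $Y$ be the class of $z_l$ in the older of $r^\circ$ and the record of $X$. Choose $\sigma$ so that $Y\setminus\sigma$ is the smaller piece of $Y$. We claim that $|Y\setminus\sigma|\le2\pi$.

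- If $s=0$, the smaller piece of $Y$ is no larger than the smaller piece of $X$, which has size $\pi$.
- If $s>0$, then $X$ splits, so $w(X)\le\pi$ and $Y$ belongs to $r^\circ$. No node of $r^\circ$ splits, since $w(r^\circ)>s$. Hence $|Y\setminus\sigma|<w(r^\circ)/k\le2\pi$.

It follows that $\Phi$ does not increase if $f=0$. If $f\ge1$, then $u$ increases by at most $2\pi f$ in $r^\circ$ and in all older records. For a younger record $r$, we have after the cut
$$6u(r)-W(r)\le 6u(r^\circ)-W(r^\circ)+12\pi .$$
So $\Phi$ increases by at most $12\pi f+12\pi\le24\pi f$.

Altogether $N\le6M+24\sum\pi f$, and Lemma 4 concludes the proof. ∎

### 4.2 The changes in the forest

The next lemma is the main reason why the ratio does not depend on $n$. A point belongs to nodes of many weights, but moving it affects the potential at only $O(\log k)$ of them.

**Lemma 6** $\ \mathbb E\sum s=O(k\log k)\,A.$

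*Proof.* Define
$$h_w(x)=\min\big\{w,\ \max\{0,\ 2kx-w/k\}\big\},\qquad \kappa(v)=\sum_{l=1}^k h_{w(v)}(|v\cap O_l|)-w(v),$$
and let $\Psi$ be the sum of $\kappa(v)$ over all nodes.

We have $\kappa(v)\ge0$. Indeed, either one term of the sum equals $w=w(v)$, or the sum is at least $2k|v|-w\ge w$. Initially $\Psi=0$.

*Ticks.* The new record adds at most $k$ to $\Psi$. Since $h_{2w}(x)=2h_w(x/2)\le2h_w(x)$, and since doubling a weight creates no node, doubling the weight of a record at most doubles its contribution. Each of the two records is kept with probability $1/2$, so a toss does not increase $\Psi$ in expectation.

*Cuts.* The contribution of a node that survives or dies does not increase. Suppose a node of weight $w$ splits. A cluster $O_l$ not separated by $B$ contributes as before, a separated one contributes at most $w$ more, and the term $-w$ now appears twice. Thus a cut changes $\Psi$ by at most $sg-s\le\pi g-s$.

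*Changes of the adversary.* Suppose $j$ joins $O_l$. Consider a node of weight $w$ containing $j$, and let $x$ be its number of points of $O_l$ before the change. Its contribution increases by at most $2k$, and only if $h_w(x+1)>h_w(x)$. This requires $2k(x+1)>w/k$ and $2kx-w/k<w$, and hence
$$x+1\le w<2k^2(x+1).$$
The number $x$ does not increase along the list. So if $w_0$ is the weight of the youngest affected node, all affected nodes have weights in $[w_0,2k^2w_0)$. By (R1) there are $O(\log k)$ of them, and $\Psi$ increases by $O(k\log k)$.

Since $\Psi\ge0$ at the end,
$$\mathbb E\sum s\le k\,\mathbb EN+\mathbb E\sum\pi g+O(k\log k)\,\mathbb EM.$$
Lemmas 4 and 5 give the result. ∎

A surviving node *shrinks* in a cut if its value of $m$ decreases. Splits, deaths and shrinkings caused by cuts are called *events*. The weight of an event is that of its node. Let $V$ be the total weight of all events. Let $Q$ be the sum, over all pre-toss states, of the number of small nodes.

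**Lemma 7** $\ \mathbb E[V+Q]=O(k\log^2k)\,A.$

*Proof.* Put $\lambda(v)=\log\big(4k\,m(v)/w(v)\big)$, so that $1\le\lambda(v)\le\log4k$. Let $\Lambda=\sum_v w(v)\lambda(v)$. Nodes have weight at most $kn$, so initially $\Lambda\le4kn\log4k$.

A split of weight $w$ increases $\Lambda$ by at most $w\log4k$. A death or a shrinking of weight $w$ decreases it by at least $w$. A new record adds $\log4k$.

When the weight of a record doubles, $\lambda$ does not increase for its large nodes and decreases by at least 1 for its small nodes. Here we count $\lambda=0$ for a class that ceases to be a node. So a toss decreases $\Lambda$, in expectation, by at least the total weight of the small nodes of its two records.

Let $U$ be the sum of these weights over all tosses, plus the total weight of the small nodes at the end of the run. This last term is at most the final value of $\Lambda$. Therefore
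$$\mathbb E[V+U]\le O(\log k)\Big(kn+\mathbb EN+\mathbb E\sum s\Big)=O(k\log^2k)\,A.$$

Now consider the period during which a given record has weight $w$. It ends with a toss or with the end of the run, and it contains at most $3w$ pre-toss states by (R2). During this period, the number of small nodes in the record can decrease only through deaths. It is thus always at most its final value plus the number of deaths in the period. Hence $Q\le3(U+V)$. ∎

### 4.3 The instability

**Lemma 8** *In every state reached by the algorithm, valid or not:*

*(a) in each record $r$, fewer than $3w(r)$ points lie in no node;*

*(b) the bag of each node $v$ has at most $10w(v)$ points;*

*(c) any family of pairwise disjoint large nodes has at most $2k$ members.*

*Proof.* The state arises from a valid state by at most one cut, followed by insertions and tosses. After the cut, each record of weight $w$ has fewer than $w$ points outside some $2k$ classes. Insertions and tosses preserve this property. Those of the $2k$ classes that are not nodes contain at most $2w$ points in total, which gives (a).

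Let $w'\le2w(v)$ be the weight of the record following that of $v$. Folded children are small, so each has size less than twice its $m$-value. They therefore contain fewer than $2w'$ points. Together with (a), this gives (b).

In a valid state, large nodes are active, so at most $k$ of them are pairwise disjoint. After a cut $(X,B)$, every large node comes from a large node. Two nodes that both meet $B$, or both avoid $B$, are disjoint only if the nodes they come from were disjoint. The bound thus becomes $2k$. Insertions and tosses create no large node other than $[n]$, which gives (c). ∎

The *distance* between two states is the least number of points that must be discarded so that the two states induce the same partition into clusters, and the same levels, on the remaining points. It satisfies the triangle inequality. The distance of an operation is the distance between the states before and after it.

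We use the following **locality principle**. In each of two states, declare some nodes *dirty*, so that parents of dirty nodes are dirty. Call the other nodes *clean*. A clean node is *maximal* if it has no clean parent. Suppose that the maximal clean nodes of the two states correspond one to one. Suppose also that, outside a set $E$, corresponding nodes have the same points, local clusterings and local levels, where local levels are computed as if the node were a root. Then the distance is at most
$$|E|+10\cdot(\text{total weight of the dirty nodes in the two states}).\tag{1}$$

To see this, discard $E$ and the bags of all dirty nodes, and apply Lemma 8(b). Each remaining point lies in corresponding maximal clean nodes, which are active in both states. Points in different such nodes are in different clusters. Within one such node, clusters and levels are the local ones.

A cut is *quiet* if it causes no event.

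**Lemma 9** *The total price and the total distance of the cuts that are not quiet are $O(V)$. A quiet cut has distance at most $\pi$, changes no rank, and increases the sum of the levels by at least $\pi$.*

*Proof.* Consider a cut $(X,B)$ whose events have total weight $V'>0$. All events occur at $X$ or below it, so $w(X)\le V'$. Either $\pi=s\le V'$, or $X$ does not split and $\pi<w(X)/k\le V'$.

Before the cut, declare dirty the nodes with an event and their ancestors. After the cut, declare dirty the nodes that come from these. By (R1), the total dirty weight is $O(V')$.

In the subtree of a clean node, all nodes survive with the same names and values of $m$. If the cut acts on this subtree, all the surviving pieces lie on the same side of $B$, because the parent of a node is a node. Folded children, ranks and favorites in the subtree are therefore unchanged. So (1) applies, with $E$ the set of points lost by the maximal clean nodes.

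A maximal clean node that loses points is a child of a dirty node. Every point of $E$ therefore lies in no node of the record that follows the oldest record with an event. By Lemma 8(a), $|E|\le6V'$. The distance is thus $O(V')$.

Now suppose the cut is quiet. The forest, its folded children, its ranks and its favorites are unchanged. The top $X$ survives and loses its smaller piece, of size $\pi$. It is not a root, since all nonempty classes of weight 1 are nodes. The lost points enter the bag of the parent of $X$, and all other points keep their bags. The lost points had level at most the rank of $X$, and the parent has strictly larger rank. ∎

**Lemma 10** *The total distance of the ticks is $O(kN+Q+V)$.*

*Proof.* An insertion adds a root whose bag is empty and whose children are all open. Its distance is 0.

Consider a toss of weight $w$, with $r_1,\dots,r_4$ as in (R3). Write $\deg(v)$ for the number of children of $v$, and put
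$$e=\sum_{v\text{ node of }r_1,r_2,r_3}|\deg(v)-1|+\#\{\text{small nodes of }r_4\}.$$
We first show that the toss has distance $O(we)$.

Call a node $v$ of $r_1$ *plain* if it has exactly one descendant in each of $r_2,r_3,r_4$, and the last of these, $y$, is large. Then $|y|\ge2w$, so the nodes from $v$ to $y$ are large both before and after the toss. In both states, $v$ has the rank of $y$, and the points of $v\setminus y$ join the main cluster of $y$ with that rank as their level. The local clustering and local levels of $v$ are thus unchanged. By induction, the same holds for every younger node whose descendants in $r_1$ are all plain.

At most $e$ nodes of $r_1$ are not plain, and they have at most $2e$ descendants in each of $r_2$ and $r_3$. Declare dirty these nodes, these descendants and their ancestors, before the toss and (for those that remain) after it. The total dirty weight is $O(we)$ by (R1). The subtrees of the nodes of $r_4$ are unchanged. So (1) applies with $E=\emptyset$, and the distance is $O(we)$.

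It remains to sum $we$ over the tosses. Evaluate the expression defining $e$, on the same four records, in each of the last $\lceil w/2\rceil$ pre-toss states. Call the values $e_1,\dots,e_{\lceil w/2\rceil}$. By (R3), only cuts alter these records during this period. A cut increases the expression by at most a constant times its number of events in the four records. Hence
$$we\le2\sum_ie_i+O(\text{weight of the events in }r_1,\dots,r_4\text{ during the period}).$$

The periods of tosses of equal weight are disjoint, and a record of weight $w'$ is used only by tosses of weight $w'$ or $w'/2$. So each event, and each node of each pre-toss state, is counted for at most two tosses.

In a forest, $\sum_v|\deg(v)-1|$ is at most twice the number of leaves. Leaves are pairwise disjoint, so at most $2k$ of them are large, by Lemma 8(c). Summing over the $N$ pre-toss states gives $\sum we=O(kN+Q+V)$. ∎

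### 4.4 Proof of Theorem 3 and consequences

*Running time.* A record of weight greater than $kn$ has no node and always meets the condition on the largest classes. It need not be stored, which leaves $O(\log n)$ records. By step 5 and the first part of Lemma 5, fewer than $7n$ ticks occur per time step. Every cut increases the number of classes of a stored record, so $O(n\log n)$ cuts occur between consecutive ticks. Each operation takes polynomial time.

*Prices and distances.* Let $D$ be the total distance of all operations other than quiet cuts. By Lemmas 5, 7, 9 and 10,
$$\mathbb ED=O(k\log^2k)\,A.$$

Just before and just after a quiet cut, all levels lie in $[0,\log k]$. Between consecutive quiet cuts, the sum of the levels therefore decreases by at most $\log k$ times the total distance of the intervening operations. By Lemma 9, the total price of the quiet cuts is at most $(n+D)\log k$. Consequently, the total price of all cuts and the total distance of all operations both have expectation $O(k\log^3k)\,A$.

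*Span.* By Lemma 4, the outputs of step 3 have expected total span $O(k\log^3k)\,A$. In step 5, let $R$ be the largest distance from a point to the $k$ farthest-first centers. Some $k+1$ points are pairwise at distance at least $R$, so $O^t$ has span at least $R$. The output has span at most $2kR$. These outputs thus contribute at most $2kS$.

*Instability.* If two consecutive outputs both come from step 3, they can be indexed so that the number of changes is at most the distance between their states. An output of step 5 accounts for at most $2n$ changes, and at least $n$ ticks occurred during its time step. The instability is therefore at most the total distance plus $2N$. This proves Theorem 3. ∎

Let $\alpha=O(k\log^3k)$ be an integer for which Theorem 3 gives $\mathbb E[\mathrm{ALG}]\le\alpha(\mathbb E[\mathrm{ADV}]+cn)$.

**Corollary 11** *There is a deterministic online algorithm, not necessarily efficient, of cost $O(k^2\log^6k)(\mathrm{OPT}+cn)$.*

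*Proof.* Ben-David et al. [3] prove the following for request-answer games with a finite answer set. If $\varphi$ is an increasing affine function and a randomized algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\mathbb E[\varphi(\mathrm{ADV})]$ against every adaptive online adversary, then some deterministic algorithm has cost at most $\varphi(\varphi(\mathrm{OPT}))$. Apply this with the $k^n$ clusterings as answers and $\varphi(x)=\alpha(x+cn)$. ∎

**Corollary 12** *Offline dynamic $k$-clustering, for arbitrary rational pseudometrics and rational $c$, has a randomized polynomial-time algorithm that returns a solution of cost $O(k\log^3k)\,\mathrm{OPT}$ with probability at least $3/4$. Here $k$ and $T$ are part of the input.*

*Proof.* For a parameter $c'>0$, run the online algorithm with change cost $c'$ on $8\alpha n$ passes over the input, alternately forward and backward. Keep the cheapest pass. Any solution can be followed back and forth with no change at the turning points. So, under the parameter $c'$, the kept pass has expected cost at most $\alpha\,\mathrm{OPT}_{c'}+c'/8$. We apply Markov's inequality in three cases.

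- If an optimal solution makes a change, then $c\le\mathrm{OPT}$, and $c'=c$ suffices.
- If it makes none and $\mathrm{OPT}>0$, take $c'\in[8\alpha\,\mathrm{OPT},16\alpha\,\mathrm{OPT}]$. The expected cost is at most $c'/4$. With probability at least $3/4$, the pass costs less than $c'$. It then makes no change, and its true cost is less than $16\alpha\,\mathrm{OPT}$.
- If $\mathrm{OPT}=0$, take for $c'$ the smallest positive distance $d_{\min}$; the instance is trivial if there is none. With probability at least $3/4$, the pass costs less than $c'$, and hence costs 0.

In the second case, OPT lies between $d_{\min}$ and $kT$ times the largest distance. A suitable $c'$ is thus found among polynomially many powers of two. We try all these parameters and return the solution of least true cost. ∎

## 5 Conclusion

Against adaptive online adversaries, the competitive ratio of dynamic $k$-clustering lies between $k$ and $O(k\log^3k)$, both on the line and in general metrics. The upper bound does not depend on the number of points, the time horizon or the geometry.

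Three gaps remain. We do not know whether the logarithmic factors are needed. For deterministic algorithms, our bounds are $k$ and $O(k^2\log^6k)$. Finally, Fact 1 does not apply to randomized algorithms on inputs fixed in advance, where a ratio sublinear in $k$ may be possible.

## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. In *PODS*, 2012.

[2] H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. In *SODA*, 2015.

[3] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11(1):2–14, 1994.

[4] E. Blanchard and N. Schabanel. Dynamic sum-radii clustering. In *WALCOM*, 2017.

[5] N. Buchbinder, R. Levin, and Y. Yang. Competitively consistent clustering. In *ICML*, 2025.

[6] D. Chakraborty, H. Fichtenberger, B. Haeupler, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Clustering with label consistency. arXiv:2512.19654, 2025.

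[7] C. Coester, Y. Huang, and M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.

[8] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.

[9] D. Eisenstat, C. Mathieu, and N. Schabanel. Facility location in evolving metrics. In *ICALP*, 2014.

[10] C. G. Fernandes, M. T. I. Oshiro, and N. Schabanel. Dynamic clustering of evolving networks: some results on the line. In *AlgoTel*, 2013.

[11] D. Fotakis, L. Kavouras, and L. Zakynthinou. Online facility location in evolving metrics. *Algorithms*, 14(3):73, 2021.

[12] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[13] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38(6):683–707, 1994.
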